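\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{rem*}{Remark}
\newcommand{\Xx}{\mathcal X}\newcommand{\Yy}{\mathcal Y}
\newcommand{\Cc}{\mathcal C}\newcommand{\Hh}{\mathcal H}
\newcommand{\Ff}{\mathcal F}\newcommand{\Kk}{\mathcal K}
\newcommand{\Mm}{\mathcal M}\newcommand{\Ii}{\mathcal I}
\newcommand{\Ee}{\mathcal E}\newcommand{\Nn}{\mathcal N}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Rr}{\mathfrak R}\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Learnable cost classes for unbalanced entropic OT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
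\maketitle

\begin{abstract}
The ground cost in optimal transport (OT) is often fitted on the samples that are then transported, and guarantees for a fixed cost no longer apply. This paper determines the worst-case rate at which entropic transport plans between probability measures can be estimated simultaneously over a class of uniformly bounded costs. We treat Kullback--Leibler marginal penalties, and more generally penalties that are smooth and nondegenerate on the range of the potentials. At fixed regularization, the minimax rate is $n^{-1/2}$ plus the Rademacher complexity of the \emph{slices} of the class, obtained by freezing one argument of the cost. The empirical plan attains this rate, and the upper bound holds for every convex penalty. For the smooth penalties, its exponential constant can be replaced by polynomial and logarithmic factors once the sample size is divided by a sensitivity index. This division is unavoidable for some classes. For the same penalties, the cost can be consistently recovered from samples of the plan and the marginals exactly when the slice complexity vanishes. We find the minimax rate of this inverse problem for classes of polynomial entropy.
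\end{abstract}

\section{Introduction}

Andrade, Peyr\'e and Poon \cite{APP} proved that the empirical plan $\pi^n_c$ of entropic unbalanced optimal transport (UOT) approaches the population plan $\pi_c$ at a dimension-free rate. Their cost $c$ is chosen before the data are seen. In applications it may come from an embedding trained on the same data, or be the variable of an outer optimization. The relevant error is then
\[
\sup_{c\in\Cc}\big|\langle h,\pi_c^n-\pi_c\rangle\big|,
\]
where $\Cc$ is the class of costs that could have been selected and $h$ is a test function. Nonparametric classes are left open in \cite{APP} for this forward problem, and in \cite{APPinv} for the inverse problem of recovering $c$.

We show that one condition decides both problems. It concerns the slices $\{c(\cdot,y):c\in\Cc\}$ and $\{c(x,\cdot):c\in\Cc\}$, in which the cost varies but the frozen point does not. Let $r_n$ be $n^{-1/2}$ plus the largest Rademacher complexity of a slice. For costs in $[0,1]$, regularization $\eta\le1$ and Kullback--Leibler penalties, the minimax error $\Mm_n$ over all probability marginals satisfies
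\begin{equation}\label{eq:main}
C^{-1}r_n\;\le\;\Mm_n\;\le\;C\min\Big\{e^{C/\eta}\,r_n,\ \ \eta^{-2}\log^{5/2}(2n)\,r_{\lceil n/S\rceil}\Big\}.
\end{equation}
Here $C$ depends only on the penalties, and $S$ is a sensitivity index, at most of order $\eta^{-d}$ for Lipschitz costs on $[0,1]^d$. Thus entropy removes the curse of dimensionality over a class only to the extent that the slices are simple. Over all Lipschitz costs in dimension $d\ge3$, no estimator improves on $n^{-1/d}$. On the other hand, some classes of infinite VC dimension retain the rate $n^{-1/2}$.

\subsection{Previous works}

\paragraph{Sample complexity for a fixed cost.}
Rigollet and Stromme \cite{RS} obtained dimension-free rates for balanced entropic plans, with constants exponential in $1/\eta$. The unbalanced counterpart is the main result of \cite{APP}, whose paired sampling model we adopt. Stromme \cite{Str} replaced the exponential constants by covering numbers; see also \cite{GH,GNS}. Leung, Okada and Wong \cite{LOW} found minimax rates jointly in $n$ and $\eta$, up to logarithms, for powers of the Euclidean distance.

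\paragraph{Varying and unknown costs.}
Hundrieser, Mordant, Weitkamp and Munk \cite{HMWM} give limit laws for the unregularized transport value under an estimated cost. Peyr\'e, Poon and Tron \cite{PPT} bound an entropic gap loss uniformly over bilinear costs. These are sufficient conditions for convergence of scalar values. Inverse UOT is treated in \cite{APPinv} for finite-dimensional linear classes, through a Fenchel--Young loss which we also use. We know of no earlier necessary and sufficient condition on the class, for either the plans or the inverse problem.

\paragraph{Slices in learning theory.}
Slice-wise VC dimensions govern learning and packing under product measures \cite{LM,CT,CM,CMpack}. The idea of measuring a class through its slices comes from these works. They concern averages of given kernels, whereas a plan also contains potentials that depend implicitly on the whole cost and on both samples.

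\paragraph{Tools.}
Our index $S$ is a Shtarkov sum \cite{Sht}, also called a total sensitivity \cite{LS}. We use the Gumbel representation of a log-partition function \cite{HJ}, and the passage from Rademacher complexity to uniform covers in \cite{SST,FR}. The level-set argument of Section~\ref{sec:stab} is in the spirit of $L^1$ contraction for order-preserving maps \cite{CrT}. The inverse analysis uses empirical nets as in \cite{RST} and entropy lower bounds as in \cite{YB}.

\subsection{Contribution}

Section~\ref{sec:stab} supplies the deterministic input. Theorem~\ref{thm:stab} bounds the distance from a scaled kernel to the optimal plan by a multiple of its marginal defect.

Section~\ref{sec:forward} proves \eqref{eq:main}. Theorem~\ref{thm:upper} is the uniform upper bound, valid for all convex penalties and any dependence within sample pairs. Theorem~\ref{thm:lower} gives the matching lower bound in $n$ for every class, under the regularity Assumption~\ref{ass:reg}. It also treats balanced transport, where separable terms must first be removed from the costs. Proposition~\ref{prop:blocks} shows that the effective sample size $n/S$ cannot be improved in general.

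Section~\ref{sec:inverse} treats the inverse problem, under Assumption~\ref{ass:reg} and at fixed $\eta$. Theorem~\ref{thm:inverse} gives recovery rates with no regularity of the unknown marginals. Theorem~\ref{thm:equiv} shows that forward and inverse learnability are equivalent.

\section{Unbalanced entropic OT}

The following assumption is in force throughout. The letter $C$ denotes numerical constants that may change from line to line.

\begin{assumption}\label{ass:basic}
The spaces $\Xx,\Yy$ are measurable, with measurable singletons and at least two points each. The measures $\alpha,\beta$ are probabilities, $0<\eta\le1$ and $n\ge2$. The costs $\Cc$ and tests $\Hh$ are nonempty countable classes of measurable functions on $\Xx\times\Yy$, with values in $[0,1]$ and $[-1,1]$ respectively.
\end{assumption}

Countability only ensures measurability. By \eqref{eq:gap} below, the plan is continuous in the cost for the uniform norm. A class that is separable in this norm may therefore be replaced by a dense subclass.

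\paragraph{Divergences.}
Let $\varphi_1,\varphi_2:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\varphi_i(1)=0$. For $\mu\ll\alpha$, put $D_\varphi(\mu|\alpha)=\int\varphi(d\mu/d\alpha)\,d\alpha$. The choice $\varphi(t)=t\log t-t+1$ gives $\KL$, and the indicator of $\{1\}$ gives balanced transport. The next assumption is used only where stated.

\begin{assumption}[Regular penalties]\label{ass:reg}
For $i=1,2$, the function $\psi_i(s)=(\varphi_i^*)'(-s)$ is $C^1$ near $[-5,5]$. There is $\kappa\in(0,1]$ such that $\psi_i$ and $-\psi_i'$ take values in $[\kappa,1/\kappa]$ on this interval.
\end{assumption}

It holds for $\rho\,\KL$ with any $\rho>0$, since then $\psi_i(s)=e^{-s/\rho}$. It also holds for the $\chi^2$, Hellinger and Jensen--Shannon divergences with large enough weight. We write $C_\kappa$ for constants depending only on $\kappa$.

\paragraph{Primal problem.}
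The plan $\pi_c$ minimizes, over nonnegative measures $\pi\ll\alpha\otimes\beta$,
\[
F_c(\pi)=\langle c,\pi\rangle+\eta\,\KL(\pi|\alpha\otimes\beta)+D_{\varphi_1}(\pi_1|\alpha)+D_{\varphi_2}(\pi_2|\beta).
\]

\paragraph{Dual problem.}
The potentials minimize
\[
\Kk(f,g)=\langle\varphi_1^*(-f),\alpha\rangle+\langle\varphi_2^*(-g),\beta\rangle+\eta\big\langle e^{(f\oplus g-c)/\eta},\alpha\otimes\beta\big\rangle .
\]
Put $\hat g(x)=-\eta\log\int e^{(g-c(x,\cdot))/\eta}d\beta$, and define $\hat f$ symmetrically. As in \cite{Sej}, let $T_i(t)$ be the minimizer of the strictly convex, coercive function $s\mapsto\varphi_i^*(-s)+\eta e^{(s-t)/\eta}$. Then $T_1(\hat g)$ minimizes $\Kk(\cdot,g)$, and $T_2(\hat f)$ minimizes $\Kk(f,\cdot)$.

The value $s=T_i(t)$ is characterized by $e^{(s-t)/\eta}\in\partial\varphi_i^*(-s)$. Hence $T_i(0)=0$. By monotonicity of the subdifferential, $T_i(t)$ and $t-T_i(t)$ are both nondecreasing, so both are $1$-Lipschitz.

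\begin{prop}[Bounded potentials]\label{prop:pot}
If $0\le c\le B$, there are measurable $f,g$, bounded by $4B$, with $f=T_1(\hat g)$ and $g=T_2(\hat f)$ everywhere. Put
\[
p=e^{(f\oplus g-c)/\eta},\qquad a(x)=\int p(x,\cdot)\,d\beta,\qquad b(y)=\int p(\cdot,y)\,d\alpha .
\]
Then
\begin{equation}\label{eq:kkt}
a\in\partial\varphi_1^*(-f),\qquad b\in\partial\varphi_2^*(-g).
\end{equation}
Moreover $\pi_c=p\,\alpha\otimes\beta$, and for every $\pi$,
\begin{equation}\label{eq:gap}
F_c(\pi)-F_c(\pi_c)\ge\eta\,\KL(\pi|\pi_c).
\end{equation}
\end{prop}

\begin{proof}
Start from a bounded pair and minimize first in $f$, then in $g$. Both functions now have oscillation at most $B$.

Suppose the intervals $[\inf f,\sup f]$ and $[\inf g,\sup g]$ lie on opposite sides of $0$. Move them towards $0$ by a translation $(f+\lambda,g-\lambda)$, until one contains $0$. This does not increase $\Kk$, because $\varphi_i^*(-s)+s$ is convex and minimal at $0$. If an interval contains $0$, the corresponding function is bounded by $B$. If both intervals are positive, then $0<g\le\hat f\le B-\inf f$, so $\|f\|_\infty\le2B$. Both cannot be negative, since $\sup f<0$ gives $g=T_2(\hat f)\ge0$.

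In every case, one further minimization bounds both functions by $3B$. On this weakly compact subset of $L^2(\alpha)\times L^2(\beta)$, the functional $\Kk$ is convex and lower semicontinuous, so it attains its minimum over all bounded pairs. A minimizer satisfies the two fixed-point equations almost everywhere. Redefining it by these equations gives the bound $4B$ and \eqref{eq:kkt}.

Finally, up to an additive constant,
\[
F_c(\pi)=\eta\,\KL(\pi|p\,\alpha\otimes\beta)+\big[\langle f,\pi_1\rangle+D_{\varphi_1}(\pi_1|\alpha)\big]+\big[\langle g,\pi_2\rangle+D_{\varphi_2}(\pi_2|\beta)\big].
\]
By \eqref{eq:kkt}, the measure $p\,\alpha\otimes\beta$ minimizes both brackets.
\end{proof}

We always use these potentials. Let $A$ bound the densities $a,b$ for all marginals and all $c\in\Cc$. One can take $A=e^{8/\eta}$ in general, $A=1$ in the balanced case, and $A=1/\kappa$ under Assumption~\ref{ass:reg}.

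\paragraph{Slice complexity.}
For $V\subset\RR^k$, let $\Rad(V)=\EE\sup_{v\in V}\frac1k\sum_i\sigma_iv_i$, with independent uniform signs $\sigma_i$. For a function class $\Ff$, let
\[
\Rr_k(\Ff)=\sup_{x_1,\dots,x_k}\Rad\{(\phi(x_i))_{i\le k}:\phi\in\Ff\}.
\]
The slice complexity of $\Cc$, and likewise of $\Hh$, is
\[
r_k(\Cc)=k^{-1/2}+\max\Big\{\sup_y\Rr_k\big(\{c(\cdot,y):c\in\Cc\}\big),\ \sup_x\Rr_k\big(\{c(x,\cdot):c\in\Cc\}\big)\Big\}.
\]
A single function has $r_k=k^{-1/2}$, however irregular it is.

\paragraph{Sensitivity.}
A dot in place of an index denotes summation. Let $S=S(\Cc)\ge1$ be the least number such that
\begin{equation}\label{eq:S}
\sum_j\max_i\frac{P_{ij}}{P_{i\cdot}}\le S,\qquad\sum_i\max_j\frac{P_{ij}}{P_{\cdot j}}\le S
\end{equation}
for all finite matrices $P_{ij}=\mu_i\nu_je^{-c(x_i,y_j)/\eta}$ with $c\in\Cc$ and $\mu_i,\nu_j>0$. Always $S\le e^{1/\eta}$ and $S\le|\Yy|$.

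Suppose that for each $c$ the space $\Xx$ splits into $J$ cells, on each of which $\|c(x,\cdot)-c(x',\cdot)\|_\infty\le\eta$. Then $S\le e^2J$, by the covering argument of \cite{Str}. Indeed, normalized rows in one cell agree within a factor $e^2$. Also $P_{ij}/P_{\cdot j}$ is at most $e\mu_i$ divided by the $\mu$-mass of the cell of $x_i$.

\section{Stability of the plan}\label{sec:stab}

We will insert the potentials of one problem into another and measure how far they are from satisfying its marginal conditions. The next result converts this defect into an error on the plan.

\begin{thm}[Stability under marginal defects]\label{thm:stab}
Let $c\in\Cc$, and let $\alpha=\sum_i\alpha_i\delta_{x_i}$ and $\beta=\sum_j\beta_j\delta_{y_j}$ be finite sums with positive weights. Write their optimal plan as a matrix $Q$, with potentials $f',g'$ and marginal densities $a',b'$. Let $f,g,a,b$ be any vectors satisfying \eqref{eq:kkt}, with $|f_i|,|g_j|\le4$. Define
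\[
P_{ij}=\alpha_i\beta_je^{(f_i+g_j-c(x_i,y_j))/\eta},\qquad d_i=P_{i\cdot}-a_i\alpha_i,\qquad d'_j=P_{\cdot j}-b_j\beta_j,
\]
and $\delta=\sum_i|d_i|+\sum_j|d'_j|$. Then
\begin{equation}\label{eq:stab}
\|Q-P\|_1\le\Lambda\delta
\end{equation}
with $\Lambda=19S$. Under Assumption~\ref{ass:reg}, one may also take $\Lambda=7/(\kappa^2\eta)$, and
\begin{equation}\label{eq:stab2}
\|f'-f\|_{L^2(\alpha)}^2+\|g'-g\|_{L^2(\beta)}^2\le\kappa^{-2}\Big(\sum_i\frac{d_i^2}{\alpha_i}+\sum_j\frac{(d_j')^2}{\beta_j}\Big).
\end{equation}
\end{thm}

\begin{proof}
Put $u_i=(f_i'-f_i)/\eta$, $v_j=(g_j-g_j')/\eta$ and $W=|Q-P|$, so that $Q_{ij}=P_{ij}e^{u_i-v_j}$. We regard $W$ as a measure on pairs of indices.

\step{Step 1: Mass across a level.}
For $t\ge0$, let $I=\{i:u_i>t\}$ and $J=\{j:v_j>t\}$. By \eqref{eq:kkt} and monotonicity, $a'\le a$ on $I$ and $b'\ge b$ on $J$. Also $Q\ge P$ on $I\times J^c$ and $Q\le P$ on $I^c\times J$. Computing $\sum_I(Q-P)_{i\cdot}-\sum_J(Q-P)_{\cdot j}$ in two ways gives
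\begin{equation}\label{eq:cut}
W(I\times J^c)+W(I^c\times J)+\sum_I\alpha_i|a_i'-a_i|+\sum_J\beta_j|b_j'-b_j|\le\delta .
\end{equation}
The same holds for $t\le0$ with $I=\{u_i<t\}$ and $J=\{v_j<t\}$.

Since $W_{ij}=0$ when $u_i=v_j$, we deduce that for every real $t$,
\begin{equation}\label{eq:level}
W\{(i,j):\min(u_i,v_j)\le t\le\max(u_i,v_j)\}\le2\delta .
\end{equation}
For $t\ne0$, use \eqref{eq:cut} at $t$ and at a level slightly nearer to $0$. For $t=0$, add its two versions. In that sum, all rows with $u_i=0$ are counted in the $W$ terms. The other rows satisfy $|(Q-P)_{i\cdot}|\le\alpha_i|a_i'-a_i|+|d_i|$. Therefore
\begin{equation}\label{eq:rows}
\sum_i|(Q-P)_{i\cdot}|\le3\delta .
\end{equation}

\step{Step 2: General penalties.}
Let $q_{ij}=P_{ij}/P_{i\cdot}$. For each $i$, one of the sets $\{j:v_j\ge u_i\}$ and $\{j:v_j\le u_i\}$ has $q_i$-mass at least $1/2$. Call it $\Sigma_i$. On $\Sigma_i$, the ratio $w_{ij}=W_{ij}/q_{ij}$ increases with $|v_j-u_i|$. Symmetrizing in $j,l$ gives
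\[
\sum_{\substack{j,l\in\Sigma_i\\|v_l-u_i|\le|v_j-u_i|}}q_{il}W_{ij}
\ \ge\ \frac12\sum_{j,l\in\Sigma_i}q_{ij}q_{il}\max(w_{ij},w_{il})
\ \ge\ \frac14\sum_{j\in\Sigma_i}W_{ij}.
\]
Sum over $i$ and bound $q_{il}$ by $\max_iq_{il}$. By \eqref{eq:level} at $t=v_l$ and \eqref{eq:S}, the left side sums to at most $2S\delta$. Hence $\sum_i\sum_{j\in\Sigma_i}W_{ij}\le8S\delta$.

In row $i$, the matrix $Q-P$ has one sign on $\Sigma_i$ and the opposite sign elsewhere. With \eqref{eq:rows}, this gives $\|W\|_1\le16S\delta+3\delta\le19S\delta$.

\step{Step 3: Regular penalties.}
Now $|a_i'-a_i|\ge\kappa\eta|u_i|$ and $|b_j'-b_j|\ge\kappa\eta|v_j|$. The two versions of \eqref{eq:cut} at $0$ give
\[
\sum_i\alpha_i|u_i|+\sum_j\beta_j|v_j|\le\frac{2\delta}{\kappa\eta}.
\]
We have $(Q_{ij}-P_{ij})_+\le Q_{ij}(|u_i|+|v_j|)$ and $a',b'\le1/\kappa$. The positive part of $Q-P$ thus has mass at most $2\delta/(\kappa^2\eta)$. By \eqref{eq:rows}, $\|W\|_1\le4\delta/(\kappa^2\eta)+3\delta$.

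Finally,
\[
0\le\sum_{ij}(Q-P)_{ij}(u_i-v_j)\le-\kappa\eta\Big(\sum_i\alpha_iu_i^2+\sum_j\beta_jv_j^2\Big)-\sum_id_iu_i+\sum_jd_j'v_j,
\]
and Cauchy--Schwarz gives \eqref{eq:stab2}.
\end{proof}

\section{Sample complexity}\label{sec:forward}

The potentials mix all the slices of a cost through a log-sum-exp. Subsection~\ref{sub:lse} controls the complexity that this operation creates. Subsection~\ref{sub:upper} deduces the uniform bound on plans, and Subsection~\ref{sub:lower} proves the lower bounds.

\subsection{Complexity of log-sum-exp classes}\label{sub:lse}

A log-sum-exp is an average of randomly shifted maxima. The point of the next proof is that only about $S\log n$ rows attain these maxima, over all columns together.

\begin{prop}\label{prop:lse}
Let $\Ff_1,\dots,\Ff_{2n}$ be classes of functions with values in $[-B,B]$, and put $R_k=\max_i\Rr_k(\Ff_i)+B/\sqrt k$. Fix $n$ points. Let $\mathcal L$ be a set of $2n\times n$ matrices whose $i$th row is the restriction of a member of $\Ff_i$ to these points. Define
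\[
\lambda_j(\ell)=\log\frac1{2n}\sum_ie^{\ell_{ij}},\qquad q_{ij}(\ell)=\frac{e^{\ell_{ij}}}{\sum_le^{\ell_{lj}}}.
\]
Suppose that $S\ge1$ and $\sum_i\max_jq_{ij}(\ell)\le3S$ for all $\ell\in\mathcal L$. Then
\[
\Rad\{\lambda(\ell):\ell\in\mathcal L\}\le\min\big\{e^{2B}R_n,\ C\log^{5/2}(2n)\,R_{\lceil n/S\rceil}\big\}.
\]
\end{prop}

\begin{proof}
For the first bound, apply contraction to the logarithm, take the average over $i$ outside the supremum, and apply contraction to the exponential.

For the second, write $L=\log(2n)$, $k=\lceil n/S\rceil$ and $R=R_k$. The claim is trivial if $5R\ge B$. We may thus assume $5R<B$, which implies $S\le n$ and $Sk\le2n$.

\step{Step 1: Random maxima.}
Let $E_1,\dots,E_{2n}$ be independent standard exponential variables, and set $\gamma_i=\log(\min_lE_l/E_i)$. Both $\zeta_j=\min_iE_i/q_{ij}$ and $2n\min_lE_l$ are standard exponential. Therefore
\[
\lambda_j(\ell)=\EE\max_i(\ell_{ij}+\gamma_i).
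\]
The maximum lies in $[-B,B]$, because $\max_i\gamma_i=0$. It is attained at the index that attains $\zeta_j$.

\step{Step 2: Few rows attain the maxima.}
Let $J_\ell=\{i:E_i\le2L\max_jq_{ij}\}$ and $m=\lceil18SL\rceil$. If $\zeta_j\le2L$ for all $j$, then every maximum is attained in $J_\ell$. This condition fails with probability at most $ne^{-2L}$. The size of $J_\ell$ is a sum of independent Bernoulli variables with total mean at most $6SL$, so
\[
\PP(|J_\ell|>m)\le e^{(e-1)6SL-m}\le e^{-2L}.
\]
The two failure probabilities add up to at most $1/n$.

Given $(E_i)$, let $\mathcal G$ be the set of vectors
\[
\Big((-B)\vee\max_{i\in J}(\ell_{ij}+\gamma_i)\Big)_{j\le n},\qquad\ell\in\mathcal L,\quad|J|\le m.
\]
Let $G_\ell\in\mathcal G$ correspond to $J=J_\ell$ when $|J_\ell|\le m$, and to $J=\emptyset$ otherwise. For every $\ell$ we have $\|\lambda(\ell)-\EE G_\ell\|_\infty\le2B/n$. By Jensen's inequality,
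\[
\Rad\{\lambda(\ell)\}\le\EE\,\Rad(\mathcal G)+2B/n .
\]

\step{Step 3: Chaining.}
There are at most $(2n+1)^m$ sets $J$, and a maximum is $1$-Lipschitz for the uniform norm. Covering each selected row by Lemma~\ref{lem:cover}, we get
\[
\log\Nn_\infty(\eps,\mathcal G)\le Cm\big(L+kR^2L^2/\eps^2\big),\qquad 5R\le\eps\le B.
\]
Since $B\le R\sqrt k$, Dudley's bound \eqref{eq:dudley} gives
\[
\Rad(\mathcal G)\le20R+C\sqrt{m/n}\,\big(B\sqrt L+\sqrt k\,RL^2\big)\le CL^{5/2}R.\qedhere
\]
\end{proof}

\subsection{Plan-level bounds, uniformly in the cost}\label{sub:upper}

\begin{thm}[Uniform sample complexity]\label{thm:upper}
Let $(z_i,w_i)_{i\le n}$ be i.i.d.\ from any coupling $\xi$ of $\alpha$ and $\beta$. Let $\pi_c^n$ be the plan between the empirical marginals $\alpha^n,\beta^n$. Put
\[
r_k=r_k(\Cc)+r_k(\Hh),\qquad\Ee=\sup_{c\in\Cc,\,h\in\Hh}\big|\langle h,\pi_c^n-\pi_c\rangle\big|.
\]
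Then, with $\Lambda$ as in Theorem~\ref{thm:stab},
\begin{equation}\label{eq:upper}
\EE\,\Ee\le CA\Lambda\,\min\Big\{e^{C/\eta}r_n,\ \ \eta^{-1}\log^{5/2}(2n)\,r_{\lceil n/S\rceil}\Big\}.
\end{equation}
For $t>0$, we have $\Ee\le\EE\,\Ee+CA\Lambda\sqrt{t/n}$ with probability at least $1-e^{-t}$.

One can take $A\Lambda\le e^{C/\eta}$ for arbitrary penalties, $A\Lambda=19S$ in the balanced case, and $A\Lambda=7/(\kappa^3\eta)$ under Assumption~\ref{ass:reg}.
\end{thm}

\begin{proof}
Denote the minimum in \eqref{eq:upper} by $\Theta$.

\step{Step 1: Bias for one cost.}
Fix $c$, with population quantities $p,a,b$. Let $\zeta$ be any probability measure with second marginal $\beta$, and draw $(x_j,y_j)_{j\le N}$ independently from it. Apply \eqref{eq:S} to the matrix $p(x_i,y_j)$, keep the diagonal terms and take expectations:
\[
\EE\,\frac{p(x_1,y_1)}{N^{-1}\sum_lp(x_1,y_l)}\le S.
\]
Letting $N\to\infty$ gives $\int(p/a)\,d\zeta\le S$. The choices $\zeta=\xi$ and $\zeta=\pi_c/b$ yield
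\[
\int p\,d\xi\le AS,\qquad\int p^2\,d(\alpha\otimes\beta)\le A^2S.
\]
Suppose $S\le n$. Separating the term $j=i$ from the others, we obtain for any $|h|\le1$
\[
\EE\big|\langle(hp)(z_i,\cdot),\beta^n-\beta\rangle\big|\le\frac{A(S+1)}n+A\sqrt{\frac Sn}\le3A\sqrt{\frac Sn}.
\]
The same holds with the variables exchanged. Taking $h=1$ shows that $P=p\,\alpha^n\otimes\beta^n$ has expected defect at most $6A\sqrt{S/n}$. Since $|\int hp\,d\beta|\le A$, we also have $\EE|\langle h,P-\pi_c\rangle|\le4A\sqrt{S/n}$. Theorem~\ref{thm:stab} now gives
\begin{equation}\label{eq:bias}
\sup_{c,h}\big|\EE\langle h,\pi_c^n\rangle-\langle h,\pi_c\rangle\big|\le CA\Lambda\min\{1,\sqrt{S/n}\}\le CA\Lambda\Theta .
\end{equation}
For $S>n$ this follows from the bound $A$ on the mass of every plan.

\step{Step 2: Symmetrization around the pooled plan.}
Add an independent sample, indexed by $n+1,\dots,2n$. Let $\Pi^c$ be the $2n\times2n$ optimal plan of the pooled sample. By Jensen's inequality and the triangle inequality,
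\begin{equation}\label{eq:sym}
\EE\sup_{c,h}\big|\langle h,\pi_c^n\rangle-\EE\langle h,\pi_c^n\rangle\big|\le2\,\EE\sup_{c,h}\big|\langle h,\pi_c^n-\Pi^c\rangle\big|.
\end{equation}
Take independent signs $\sigma_1,\dots,\sigma_n$ and set $\sigma_{n+i}=-\sigma_i$. By exchangeability, on the right of \eqref{eq:sym} we may compute $\pi_c^n$ from the pairs with $\sigma_i=1$. We condition on the pooled sample, so that only the signs are random.

Inserting the pooled potentials into this half-sample problem gives the matrix
\[
P^c_{ij}=(1+\sigma_i)(1+\sigma_j)\Pi^c_{ij}.
\]
With $h_{ij}=h(z_i,w_j)$, define
\[
\Gamma_1(\Hh)=\sup_{c,h}\sum_i\Big|\sum_j\sigma_jh_{ij}\Pi^c_{ij}\Big|,
\]
and define $\Gamma_2(\Hh)$ by exchanging rows and columns. The defect of a selected row is $2\sum_j\sigma_j\Pi^c_{ij}$, and similarly for columns. Moreover $(1+\sigma_i)(1+\sigma_j)-1=(1+\sigma_i)\sigma_j+\sigma_i$. Theorem~\ref{thm:stab} therefore gives
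\begin{equation}\label{eq:reduce}
\sup_{c,h}|\langle h,\pi_c^n-\Pi^c\rangle|\le2\Lambda\big(\Gamma_1(\{1\})+\Gamma_2(\{1\})\big)+2\Gamma_1(\Hh)+\Gamma_2(\Hh).
\end{equation}

\step{Step 3: Reduction to log-sum-exp classes.}
We show that $\EE\,\Gamma_1(\Hh)\le CA\Theta$; the other three terms are handled in the same way. Split the columns into $j\le n$ and $j>n$. The signs are independent within each half, and it suffices to treat the first. Write the sum of absolute values as a supremum over $s\in[-1,1]^{2n}$.

With $f_i$ the pooled potential for $c$, put
\[
\ell^s_{ij}=\frac{f_i-c(z_i,w_j)}\eta+\log(2+s_ih_{ij}),\qquad\lambda_j^s=\lambda_j(\ell^s).
\]
If $b_j$ is the pooled marginal density, then
\[
\sum_is_ih_{ij}\Pi^c_{ij}=\frac1n\,b_j\big(e^{\lambda_j^s-\lambda_j^0}-1\big).
\]
We have $\eta\log b_j=T_2(\hat f_j)-\hat f_j$ and $\hat f_j=-\eta(\lambda_j^0-\log2)$. So $\log b_j$ is a fixed $1$-Lipschitz function of $\lambda^0_j$. Also $b_j\le A$, and the last factor lies in $[-\frac12,\frac12]$. Truncating both factors at these bounds, the product equals $\Phi(\lambda_j^0,\lambda_j^s)$ for a fixed $CA$-Lipschitz function $\Phi$. By vector contraction, this half contributes at most
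\[
CA\,\Rad\{\lambda^s:\ c\in\Cc,\ h\in\Hh,\ s\in[-1,1]^{2n}\}.
\]

The $i$th row of $\ell^s$ comes from the class
\[
\Ff_i=\Big\{\frac{t-c(z_i,\cdot)}\eta+\log\big(2+s\,h(z_i,\cdot)\big):\ |t|\le4,\ |s|\le1,\ c\in\Cc,\ h\in\Hh\Big\}.
\]
It is bounded by $7/\eta$, and the rules in the appendix give $\Rr_k(\Ff_i)\le Cr_k/\eta$. The weights $2+s_ih_{ij}$ change normalized columns by a factor at most $3$. By \eqref{eq:S}, Proposition~\ref{prop:lse} applies and gives the claimed bound. Together with \eqref{eq:bias}--\eqref{eq:reduce}, this proves \eqref{eq:upper}.

\step{Step 4: Concentration.}
Delete one sample pair, and insert the potentials of $\pi_c^n$ into the problem with $n-1$ pairs. This removes a row and a column, each of mass at most $A/n$, and multiplies the rest by $n^2/(n-1)^2$. The resulting matrix is within $CA/n$ of $\pi_c^n$ and has defect at most $CA/n$. By Theorem~\ref{thm:stab}, deletion moves every plan by at most $CA\Lambda/n$ in total variation. Replacing one pair thus changes $\Ee$ by at most $CA\Lambda/n$, and McDiarmid's inequality concludes.
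\end{proof}

\subsection{Matching lower bounds}\label{sub:lower}

Consider independent samples of size $n$ from $\alpha$ and $\beta$. An estimator knows $\Cc$ and $h$, and returns a number $\hat\theta_c$ for each cost. Define
\[
\Mm_n(\Cc)=\sup_{|h|\le1}\ \inf_{\hat\theta}\ \sup_{\alpha,\beta}\ \EE\sup_{c\in\Cc}\big|\hat\theta_c-\langle h,\pi_c\rangle\big|.
\]
Fix $x_0\in\Xx$ and $y_0\in\Yy$. Let $\Cc^\circ$ be the class of centred costs
\[
c^\circ(x,y)=c(x,y)-c(x,y_0)-c(x_0,y)+c(x_0,y_0).
\]

\begin{thm}[Exact minimax rate]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:reg}, $\Mm_n(\Cc)\ge C_\kappa^{-1}r_n(\Cc)$. Hence \eqref{eq:main} holds, and $\Mm_n(\Cc)\asymp r_n(\Cc)$ with constants depending only on $\kappa,\eta$.
\item[(ii)] For balanced transport, $\Mm_n(\Cc)\asymp r_n(\Cc^\circ)$ with constants depending only on $\eta$.
\end{enumerate}
In both cases the empirical plans attain the rate.
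\end{thm}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For (ii), note that the balanced plan for $(c,\eta)$ equals the plan for $((c^\circ+2)/4,\eta/4)$. For the lower bounds it suffices, by symmetry, to treat a slice with $y$ frozen. Steps 1--3 prove (i).

\step{Step 1: A scalar equation.}
Take $\beta=\delta_y$, so that $g$ is a number in $[-4,4]$. Let $\Psi=\psi_1\circ T_1$. On $[-5,5]$, the map $T_1$ inverts $s\mapsto s-\eta\log\psi_1(s)$, so $-\Psi'\in[\kappa^3/2,1/\kappa]$ there. By \eqref{eq:kkt}, the mass of the plan is $m_c(\alpha)=\psi_2(g)$, where
\begin{equation}\label{eq:scalar}
\int\Psi\big(c(x,y)-g\big)\,d\alpha(x)-\psi_2(g)=0.
\end{equation}
The derivative of the left side in $g$ lies in $[\kappa,2/\kappa]$.

Suppose that $\bar\alpha\pm\Delta$ are probability measures. Let $\bar g_c$ solve \eqref{eq:scalar} for $\bar\alpha$, and put $D_c=\langle\Psi(c(\cdot,y)-\bar g_c),\Delta\rangle$. For $\bar\alpha\pm\Delta$, the left side of \eqref{eq:scalar} equals $\pm D_c$ at $\bar g_c$. The two solutions therefore lie on opposite sides of $\bar g_c$, and
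\begin{equation}\label{eq:massdiff}
m_c(\bar\alpha+\Delta)-m_c(\bar\alpha-\Delta)=\omega_cD_c\qquad\text{with }\omega_c\in[\kappa^2,2\kappa^{-2}].
\end{equation}

\step{Step 2: Unobserved signs.}
Fix $x_1,\dots,x_n$ and draw uniform signs $\sigma_i$. Let $\alpha$ put mass $1/n$ at $x_i$ if $\sigma_i=1$, and at $x_0$ otherwise. Generate the sample by drawing $n$ uniform indices, and let $U$ be the set of indices never drawn. Then
\[
\alpha=\bar\alpha+\Delta,\qquad\Delta=\frac1{2n}\sum_{i\in U}\sigma_i(\delta_{x_i}-\delta_{x_0}).
\]
Given the drawn indices and their signs, $\bar\alpha$ and the estimator are fixed, and $\Delta$ is symmetric. By the triangle inequality and \eqref{eq:massdiff}, the average risk for $h=1$ is at least $\frac{\kappa^2}2\EE\sup_cD_c$.

Under this conditioning $\bar g_c$ is fixed too. Remove the $x_0$ term from $D_c$, apply contraction to $\Psi^{-1}$, and remove the constant $\bar g_c$. Each removal costs at most $C_\kappa/\sqrt n$, so
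\[
\EE\sup_cD_c\ge\frac{\kappa^3}{4n}\,\EE\sup_c\sum_{i\in U}\sigma_ic(x_i,y)-\frac{C_\kappa}{\sqrt n}.
\]
The set $U$ is independent of the signs, and $\PP(i\in U)=(1-1/n)^n\ge1/4$. Jensen's inequality in $U$ gives
\begin{equation}\label{eq:unseen}
\EE\sup_cD_c\ge\frac{\kappa^3}{16}\Rad\{(c(x_i,y))_{i\le n}:c\in\Cc\}-\frac{C_\kappa}{\sqrt n}.
\end{equation}

\step{Step 3: The parametric term.}
Fix one cost and a point $x_1\ne x_0$. Take $\alpha=s\delta_{x_1}+(1-s)\delta_{x_0}$, with $s=\frac12$ or $s=\frac12+\frac1{4\sqrt n}$. By Pinsker's inequality, the two laws of the sample are at total variation distance less than $1/2$.

The tests $1$ and $\mathbf 1_{\{x=x_1\}}$ have integrals $\psi_2(g)$ and $s\Psi(c(x_1,y)-g)$. The number $s$ is a $C_\kappa$-Lipschitz function of this pair. So one integral differs by at least $C_\kappa^{-1}n^{-1/2}$ between the two models, and $\Mm_n\ge C_\kappa^{-1}n^{-1/2}$. Adding a large multiple of this inequality to the bound of Step 2 proves (i).

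\step{Step 4: Balanced transport.}
Assume $y\ne y_0$, since otherwise the centred slice is zero. Take the marginals $\frac12(\delta_{x_0}+\alpha)$ and $\frac12(\delta_y+\delta_{y_0})$, and now set $\Psi(t)=1/(1+e^{t/\eta})$. The plan sends $x$ to $y$ with probability $\Psi(c^\circ(x,y)-g)$, where $g\in[-2,2]$ solves
\[
\int\Psi\big(c^\circ(x,y)-g\big)\,d\alpha(x)-\Psi(g)=0.
\]
This has the form \eqref{eq:scalar}, with derivative bounds depending only on $\eta$.

The test $\mathbf 1_{\{(x_0,y_0)\}}$ has integral $\frac12(1+\alpha(\{x_0\}))\Psi(g)$, and $\EE|\Delta(\{x_0\})|\le n^{-1/2}$. Step 2 therefore applies with $c^\circ$ in place of $c$. The parametric term follows from the two models of Step 3 and the test $\mathbf 1_{\{x=x_1\}}$, whose integral is now $s$.
\end{proof}

The next result shows that the upper end of \eqref{eq:main} also occurs.

\begin{prop}[The effective sample size]\label{prop:blocks}
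Suppose Assumption~\ref{ass:reg} holds. Let $\Ff$ be a countable class of measurable $[0,1]$-valued functions. Let $2\le J\le n$ be an integer, $k=\lceil n/J\rceil$ and $\eta\le1/(32\log(2n))$. There is a cost class with
\[
S(\Cc)\le J,\qquad r_k(\Cc)\le\Rr_k(\Ff)+\frac2{\sqrt k},\qquad\Mm_n(\Cc)\ge C_\kappa^{-1}\Rr_k(\Ff)-\frac{C_\kappa}{\sqrt k}.
\]
\end{prop}

\begin{proof}
Let $\Xx$ consist of $J$ copies of the domain of $\Ff$, and let $\Yy=\{1,\dots,J\}$. For $\phi_1,\dots,\phi_J\in\Ff$, set $c((l,x),l')=\phi_l(x)/32$ if $l=l'$, and $c=1$ otherwise. The first two claims follow from the definitions.

Let $\beta$ be uniform, and let $\alpha$ equal $\alpha_l/J$ on copy $l$, where $\alpha_l$ is a finitely supported probability. On each copy, solve the problem \eqref{eq:scalar} for $\alpha_l$ and the cost $\phi_l/32+\eta\log J\in[0,1/16]$. Denote its mass by $m_{\phi_l}(\alpha_l)$. Its potentials are bounded by $1/4$, by Proposition~\ref{prop:pot}.

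Insert these potentials into the full problem. The only defect comes from the entries with $l\ne l'$, whose total mass is at most $e^{-1/(2\eta)}$. By Theorem~\ref{thm:stab},
\[
\Big|\langle1,\pi_c\rangle-\frac1J\sum_lm_{\phi_l}(\alpha_l)\Big|\le C_\kappa\eta^{-1}e^{-1/(2\eta)}\le\frac{C_\kappa}n.
\]

Now use Step 2 above with $k$ points on each copy. There are $Jk\ge n$ indices, so each is unobserved with probability at least $1/4$. The $\phi_l$ are chosen separately, so the supremum of the averaged differences \eqref{eq:massdiff} is the average of their suprema. On each copy, for any fixed $\phi_0\in\Ff$,
\[
\sup_\phi\omega_\phi D_\phi\ge\kappa^2\sup_\phi D_\phi-2\kappa^{-2}|D_{\phi_0}|,\qquad\EE|D_{\phi_0}|\le C_\kappa/\sqrt k.
\]
Inequality \eqref{eq:unseen}, with $k$ in place of $n$, completes the proof.
\end{proof}

At $\eta=1/(32\log(2n))$, this matches \eqref{eq:main} up to logarithms whenever $\sqrt k\,\Rr_k(\Ff)$ exceeds a large constant. The following examples use regular penalties unless stated otherwise.

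\paragraph{Smooth costs.}
Let $\Cc$ consist of the $[0,1]$-valued functions in the unit H\"older ball of order $s$ on $[0,1]^d\times[0,1]^d$. The classical entropy bounds for its slices give $\Mm_n\asymp n^{-s/d}$ for $s<d/2$, and $\Mm_n\asymp n^{-1/2}$ for $s>d/2$. The relevant dimension is $d$, although the costs have $2d$ variables. For Lipschitz costs and $d\ge3$, the upper bound is of order $\eta^{-3}\log^{5/2}(2n)\,n^{-1/d}$.

\paragraph{Learned embeddings.}
Let $c(x,y)=\frac14|\phi(x)-\phi'(y)|^2$, where $\phi,\phi'$ map into the unit ball of $\RR^m$ and have coordinates in $\Ff$. Then $S\le(C/\eta)^m$ and $r_k\le Cm(\Rr_k(\Ff)+k^{-1/2})$. Theorem~\ref{thm:upper} covers any rule for fitting the embeddings on the transported samples.

\paragraph{Infinite VC dimension.}
The indicators of finite matchings in $\mathbb N\times\mathbb N$ shatter every finite part of the diagonal. Their slices contain only zero and indicators of points, so $\Mm_n\asymp n^{-1/2}$.

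\paragraph{Loss of gauge invariance.}
Let $c(x,y)=\mathbf 1_E(x)$, with $E\subset\mathbb N$ finite. Then $\Cc^\circ=\{0\}$, and balanced plans converge uniformly at rate $n^{-1/2}$. Under regular penalties, $\Mm_n$ stays bounded away from zero. Relaxing the marginals can thus destroy learnability.

\section{Recovering the cost}\label{sec:inverse}

In this section Assumption~\ref{ass:reg} holds, and implicit constants depend on $\kappa$ and $\eta$. The cost $c^\star\in\Cc$ and the measures $\alpha,\beta$ are unknown. We observe, independently, $2n$ samples from $\alpha$, $2n$ samples from $\beta$, and a Poisson process of pairs with intensity $n\pi_{c^\star}$. This is the model of \cite{APPinv}, except that the mass of the plan is seen through the number of pairs and is not given. Write $\|\cdot\|$ for the norm of $L^2(\alpha\otimes\beta)$, and set
\[
\Ii_n(\Cc)=\inf_{\hat c}\ \sup_{\alpha,\beta,\ c^\star\in\Cc}\EE\|\hat c-c^\star\|^2.
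\]
Let $H(\eps)$ be the supremum, over finitely supported $\alpha,\beta$, of the logarithm of the size of a smallest $\eps$-net of $\Cc$ for $\|\cdot\|$. Nets are taken inside $\Cc$.

\subsection{Minimax rates}

\begin{thm}[Nonparametric inverse UOT]\label{thm:inverse}
Under Assumption~\ref{ass:reg}, with $r_n=r_n(\Cc)$,
\begin{equation}\label{eq:inv}
\Ii_n(\Cc)\lesssim\inf_{\eps>0}\Big\{\eps^2+\frac{H(\eps)}n\Big\}+\min\{r_n,\ r_n^2\log^3(2n)\}.
\end{equation}
If $H(\eps)\asymp\eps^{-q}$ as $\eps\to0$ for some $q>0$, then $\Ii_n(\Cc)\asymp n^{-2/(2+q)}$ as $n\to\infty$. In this last statement the constants also depend on the entropy bounds.
\end{thm}

\begin{proof}
\textbf{Step 1: Curvature in the cost.}
Let $V(c)=\min F_c$, and define
\[
G(c)=F_c(\pi_{c^\star})-F_c(\pi_c)=\langle c-c^\star,\pi_{c^\star}\rangle+V(c^\star)-V(c).
\]
The densities $p,p^\star$ of the two plans lie in $[e^{-9/\eta},e^{8/\eta}]$. By \eqref{eq:gap} and the optimality of $\pi_{c^\star}$,
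\[
\|p-p^\star\|^2\lesssim\KL(\pi_{c^\star}|\pi_c)\lesssim G(c)\le\langle c-c^\star,\pi_{c^\star}-\pi_c\rangle\le\|c-c^\star\|\,\|p-p^\star\|.
\]
The identity $c=\psi_1^{-1}(a)\oplus\psi_2^{-1}(b)-\eta\log p$ gives $\|c-c^\star\|\lesssim\|p-p^\star\|$. Hence, for all marginals,
\begin{equation}\label{eq:curv}
G(c)\asymp\KL(\pi_{c^\star}|\pi_c)\asymp\|c-c^\star\|^2.
\end{equation}

\step{Step 2: An empirical net.}
Fix $\eps$ with $H(\eps)<\infty$. Use the first $n$ points of each marginal sample to form an empirical product measure. Choose an $\eps$-net $\Cc_\eps$ for its $L^2$ norm, with $\log|\Cc_\eps|\le H(\eps)$. Let $c_0$ be the member nearest to $c^\star$ in that norm. Lemma~\ref{lem:norm}, applied to $\Cc-c^\star$, gives
\begin{equation}\label{eq:net}
\EE\|c_0-c^\star\|^2\le4\eps^2+C\min\{r_n,r_n^2\log^3(2n)\}.
\end{equation}

\step{Step 3: Selection.}
Condition on the net. The remaining marginal samples define $\alpha^n,\beta^n$, and with them $V_n$, $G_n$ and a norm $\|\cdot\|_n$. Let $\hat\pi$ be the counting measure of the observed pairs, divided by $n$. Let $\hat c$ minimize over $\Cc_\eps$ the Fenchel--Young loss
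\[
\mathcal J(c)=\langle c,\hat\pi\rangle-V_n(c).
\]
Write $u=c-c^\star$, and let $p^n$ be the density of $\pi^n_{c^\star}$. Then
\begin{align*}
\mathcal J(c)-\mathcal J(c^\star)=G_n(c)&+\langle u,\hat\pi-\pi_{c^\star}\rangle+\langle up^\star,\alpha\otimes\beta-\alpha^n\otimes\beta^n\rangle\\
&+\langle u(p^\star-p^n),\alpha^n\otimes\beta^n\rangle .
\end{align*}
The last term is at most $\|u\|_nZ$ in absolute value, where $Z=\|p^n-p^\star\|_n$. Apply \eqref{eq:stab2} with the population potentials. Each of $nd_i$ and $nd_j'$ is, conditionally, a centred average of $n$ bounded independent variables. It follows that $\EE Z^2\lesssim1/n$.

Put $\tau=(H(\eps)+t)/n$. By Bernstein's inequality and a union bound, the following hold for all $c\in\Cc_\eps$ with probability at least $1-Ce^{-t}$. The two middle terms are $O(\|u\|\sqrt\tau+\tau)$, and $\big|\|u\|_n^2-\|u\|^2\big|\le\frac12\|u\|^2+C\tau$. By \eqref{eq:curv} for $\alpha^n,\beta^n$, there is then $K=K(\kappa,\eta)$ with
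\[
K^{-1}\|u\|^2-K(\tau+Z^2)\le\mathcal J(c)-\mathcal J(c^\star)\le K(\|u\|^2+\tau+Z^2).
\]
Since $\mathcal J(\hat c)\le\mathcal J(c_0)$, we get $\|\hat c-c^\star\|^2\lesssim\|c_0-c^\star\|^2+\tau+Z^2$. Integrating in $t$ and using \eqref{eq:net} proves \eqref{eq:inv}.

\step{Step 4: Polynomial entropy.}
Taking one marginal to be a Dirac mass shows that $H$ bounds the entropy of every slice. By \eqref{eq:dudley}, $r_n\lesssim n^{-1/\max(2,q)}\log(2n)$. The last term of \eqref{eq:inv} is thus negligible, and the upper bound follows.

For the lower bound, choose $K$ with $H(K\eps)\le H(\eps)/2$ for all small $\eps$. Choose $\alpha,\beta$ attaining $H(\eps)$, which is possible because net sizes are integers. A maximal $\eps$-separated set has at least $e^{H(\eps)}$ members, so some ball of radius $K\eps$ contains at least $e^{H(\eps)/2}$ of them. For two of these costs, the relative entropy between the laws of the data is
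\[
n\,\KL(\pi_c|\pi_{c'})\lesssim nK^2\eps^2,
\]
by \eqref{eq:curv}. Take $\eps$ to be a small multiple of $n^{-1/(2+q)}$. Fano's inequality gives $\Ii_n\ge\eps^2/8$ for large $n$.
\end{proof}

For the H\"older class above, $q=2d/s$. The squared error is thus of exact order $n^{-s/(s+d)}$, with no assumption on $\alpha$ or $\beta$.

\subsection{Equivalence of forward and inverse learnability}

\begin{thm}[Learnable cost classes]\label{thm:equiv}
Under Assumptions~\ref{ass:basic} and~\ref{ass:reg}, at fixed $\eta$, the following are equivalent.
\begin{enumerate}
\item[(i)] The slice complexity vanishes: $r_n(\Cc)\to0$.
\item[(ii)] The empirical plans converge uniformly: $\EE\sup_{c\in\Cc}|\langle h,\pi^n_c-\pi_c\rangle|\to0$, uniformly in $\alpha,\beta,\xi$ and $|h|\le1$.
\item[(iii)] The plans can be estimated simultaneously by some method: $\Mm_n(\Cc)\to0$.
\item[(iv)] The cost can be recovered: $\Ii_n(\Cc)\to0$.
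\item[(v)] $H(\eps)<\infty$ for every $\eps>0$.
\end{enumerate}
In particular, these properties depend neither on $\eta$ nor on the choice of regular penalties.
\end{thm}

\begin{proof}
Theorem~\ref{thm:upper} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Theorem~\ref{thm:lower} gives (iii)$\Rightarrow$(i).

Assume (i) and fix $\eps\le1$. Apply Lemma~\ref{lem:norm} to $\Cc-\Cc$. For some $n$ depending only on $\eps$ and $\Cc$, every pair $\alpha,\beta$ admits a sample such that
\[
\|c-c'\|^2\le4\|c-c'\|_n^2+\eps^2/2\qquad\text{for all }c,c'\in\Cc.
\]
An $\eps$-separated set therefore restricts to an $\eps/3$-separated subset of $[0,1]^{n\times n}$. It has at most $(C/\eps)^{n^2}$ members, which proves (v). Now (i), (v) and \eqref{eq:inv} give (iv).

Suppose $H(\eps)=\infty$ for some $\eps$. There are then arbitrarily large $\eps$-separated sets, while the relative entropy between the laws of the data is $O(n)$ by \eqref{eq:curv}. Fano's inequality gives $\Ii_n\ge\eps^2/8$ for all $n$. Hence (iv)$\Rightarrow$(v).

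Finally, \eqref{eq:dudley} gives $r_n\le n^{-1/2}+4\eps+12\sqrt{H(\eps)/n}$, so (v)$\Rightarrow$(i).
\end{proof}

\section{Conclusion}

For bounded costs and regular penalties, the slices of a cost class determine the worst-case rate at which its entropic plans can be estimated. They also decide whether the cost can be recovered from data. The empirical plans are rate-optimal at fixed regularization, however the cost is selected within the class.

The results are stated for unit masses, and their optimality is in the worst case over the marginals. We do not claim that the powers of $\eta$ and $\log n$ in \eqref{eq:main} are sharp, and our constants for the inverse problem are exponential in $1/\eta$. For nonsmooth penalties other than the balanced constraint, only the forward upper bound is proved.

\appendix
\section{Concentration bounds}

\paragraph{Rademacher averages.}
Let $V\subset[-B,B]^n$. We use the following standard facts.
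\begin{itemize}
\item Applying $K$-Lipschitz functions to the coordinates multiplies $\Rad$ by at most $K$ \cite[Lemma~26.9]{SB}.
\item If $\Phi:\RR^m\to\RR$ is $K$-Lipschitz, the vectors $(\Phi(v^1_j,\dots,v^m_j))_j$ with $v^l\in V_l$ have $\Rad\le\sqrt2K\sum_l\Rad(V_l)$ \cite{Mau}.
\item $\Rad$ is subadditive under sums of sets. Adding to each vector a constant in $[-B,B]$ changes it by at most $B/\sqrt n$.
\item $\Rad\{sv:|s|\le1,\ v\in V\}\le2\Rad(V)+B/\sqrt n$, by centring at one member of $V$.
\end{itemize}
Dudley's bound, in the form given in \cite{SST}, states that for $0<\eps_0\le B$,
\begin{equation}\label{eq:dudley}
\Rad(V)\le4\eps_0+\frac{12}{\sqrt n}\int_{\eps_0}^B\sqrt{\log\Nn_2(\eps,V)}\,d\eps .
\end{equation}
Here $\Nn_2\le\Nn_\infty$ are the covering numbers for the normalized Euclidean norm and the uniform norm.

\paragraph{Deviation and testing inequalities.}
These can be found in \cite{BLM}. McDiarmid's inequality concerns a function of $n$ independent variables that changes by at most $K$ when one variable changes. Such a function exceeds its mean by more than $K\sqrt{nt/2}$ with probability at most $e^{-t}$.

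Bernstein's inequality bounds the deviation of an empirical mean of $\phi$ by $C(\|\phi\|_{L^2}\sqrt{t/n}+\|\phi\|_\infty t/n)$, with probability at least $1-2e^{-t}$. Its proof by exponential moments also covers normalized Poisson integrals. By Jensen's inequality it covers $\langle\phi,\alpha^n\otimes\beta^n\rangle$ for independent samples, which is an average of empirical means over cyclic shifts.

Fano's inequality concerns $N$ laws with pairwise relative entropy at most $K$. Any test between them has average error probability at least $1-(K+\log2)/\log N$.

\begin{lemma}[Uniform covers]\label{lem:cover}
Let $\Ff$ take values in $[-B,B]$. Suppose $k\le n$ and $R\ge\max\{\Rr_k(\Ff),B/\sqrt k\}$. On any $n$ points, for $5R\le\eps\le B$,
\[
\log\Nn_\infty(\eps,\Ff)\le CkR^2\log^2(2n)/\eps^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $d\ge1$ points are shattered at margin $\gamma=\eps/4$. This means that every sign pattern is realized at distance at least $\gamma$ from fixed thresholds. If $d\ge k$, then $\Rr_k\ge\gamma>R$, which is impossible. So $d<k$. Repeating each point $\lfloor k/d\rfloor$ times and using Khintchine's inequality gives $R\ge\frac\gamma2\sqrt{d/k}$. The largest such $d$ is thus at most $64kR^2/\eps^2$.

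For this $d$, \cite[Theorem~12.8]{AB} gives
\[
\Nn_\infty(\eps,\Ff)\le2\big(16nB^2/\eps^2\big)^{d\log_2(8eBn/(d\eps))}.
\]
Since $B/\eps\le\sqrt n$, the claim follows. If no point is shattered, one ball suffices.
\end{proof}

\begin{lemma}[Empirical product norms]\label{lem:norm}
Let $\mathcal U$ be a countable class of measurable functions from $\Xx\times\Yy$ to $[-1,1]$, and let $r=r_n(\mathcal U)$. For independent samples from $\alpha$ and $\beta$,
\[
\EE\sup_{u\in\mathcal U}\Big(\|u\|^2_{L^2(\alpha\otimes\beta)}-4\|u\|^2_{L^2(\alpha^n\otimes\beta^n)}\Big)\le C\min\{r,\ r^2\log^3(2n)\}.
\]
\end{lemma}

\begin{proof}
For a slice $\Ff$ and a probability measure $\mu$, put
\[
Y=\sup_{\phi\in\Ff}\big(\|\phi\|^2_{L^2(\mu)}-2\|\phi\|^2_{L^2(\mu^n)}\big).
\]
Symmetrization and contraction give $\EE Y\le4r$. By \cite[Theorem~1]{SST}, applied to the squared loss, $Y\le C(r^2\log^3(2n)+t/n)$ with probability at least $1-e^{-t}$. Hence $\EE Y\le C\min\{r,r^2\log^3(2n)\}$.

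Apply this to the slice at $y$ with $\mu=\alpha$, and integrate against $\beta$. Then apply it to the slice at each $z_i$ with $\mu=\beta$, conditionally on the first sample, and average over $i$. Adding the first bound to twice the second proves the claim.
\end{proof}

\end{document}
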